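# KL-Calibration Below $T^{1/3}$ via One-Sided Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-Calibration is the swap regret of the log loss, and it controls the swap regret of many other proper losses. Luo, Senapati and Sharan (2025) proved non-constructively that its expectation can be kept at $\tilde O(T^{1/3})$. We improve the exponent. We give a polynomial-time forecaster whose realized KL-Calibration error is $O(T^{0.276})$, in expectation and with high probability, against an adaptive adversary. The same bound follows for $\ell_2$-Calibration.

The proof is a reduction to a weighted sign preservation game, for which we use bounds of Zou (2026) and Noarov (2026). Its main new ingredient is a rounding rule that controls the sign of the realized error, noise included, at all but two of the values it predicts.

## 1 Introduction

A forecaster plays $T$ rounds against an adversary. In round $t$ it draws a prediction $p_t\in[0,1]$. The adversary, who knows the algorithm and the past but not this draw, picks $y_t\in\{0,1\}$. Let $n_p$ count the rounds with prediction $p$, and let $\rho_p$ be the mean outcome on those rounds. Define

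$$\mathsf{Cal}_r=\sum_p n_p|\rho_p-p|^r,\qquad \mathsf{KLCal}=\sum_p n_p\,\mathsf{KL}(\rho_p,p),$$

where $\mathsf{KL}$ is the divergence between Bernoulli laws. Pinsker's inequality gives $\mathsf{Cal}_2\le\mathsf{KLCal}$. These two quantities are the swap regrets

$$\mathsf{SReg}^\ell=\sup_{\sigma:[0,1]\to[0,1]}\sum_t\big(\ell(p_t,y_t)-\ell(\sigma(p_t),y_t)\big)$$

of the squared loss and the log loss, respectively.

Luo et al. (2025, Theorem 1) showed that some forecaster has $\mathbb E[\mathsf{KLCal}]=O(T^{1/3}(\log T)^{5/3})$. They asked for an explicit algorithm with a high-probability guarantee. Their exponent balances two costs of using $K$ prediction values: $T/K^2$ for rounding and about $K$ for noise. We answer their question with an algorithm that beats this balance by a polynomial factor.

### 1.1 Contributions and Technical Overview

- **Permissions from a sign game (Section 3).** An error at a value $p$ can be cancelled later if the mean outcome moves to the appropriate side of $p$. The weighted sign game exploits this fact. It permits each batch of rounds a positive error proportional to some weight $w$ and a negative error proportional to $1/w$, and most permissions are eventually erased. We adapt the game to interleaved batches that must be shielded from cancellation while they run.

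- **One-sided rounding (Section 4).** Rounding down fixes the sign of the bias, but every value still carries noise of either sign. We therefore *load* the values one at a time with a deliberate error that noise cannot reverse. For $M$ rounds in an interval of length $1/N$ away from the endpoints, this costs $\tilde O(1+\sqrt M/N)$ with a chosen sign and $\tilde O(1)$ with the other. We refine the interval until the permissions match the costs.

- **The main bound (Theorem 1 and Corollary 1).** Any bound of order $b^\alpha s^\beta$ for the game on $b$ letters and $s$ moves, with $\beta>1/2$, gives KL-Calibration exponent $\max\{(\alpha+\beta)/3,(2\beta+1)/8\}+\varepsilon$. Known bounds for the game put this below $0.276$.

### 1.2 Related Work

**Squared and KL-Calibration.** Foster and Hart (2023) obtained $\tilde O(T^{1/3})$ for $\mathbb E[\mathsf{Cal}_2]$. Fishelson et al. (2025) obtained that rate for the pseudo version, which scores the forecaster's distributions instead of its draws. Luo et al. (2025) extended both results to KL-Calibration. We know of no published bound with a smaller exponent for $\mathsf{Cal}_2$ or $\mathsf{KLCal}$.

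**Sign preservation.** Qiao and Valiant (2021) introduced the sign game. Dagan et al. (2025) combined a variant with cancellation to beat $T^{2/3}$ for $\mathsf{Cal}_1$, and Chen (2026) cancels observed residuals, as we do. The reciprocal weights, their multiplication across resolutions, and the use of a tree of batches come from Noarov (2026). Our treatment of ties uses the age filter of Zou (2026). These works concern $\mathsf{Cal}_1$. Loading, our stopping rule and our warm-up procedure address the additional cost of noise in $\mathsf{KLCal}$.

**Surrogate means.** We replace the unknown mean of $y_t$ by an online estimate, as Zhang (2026) does. Lemma 2 is a standard use of defensive forecasting (Vovk et al., 2005) with the two-point randomization of Foster (1999); see also Noarov et al. (2023).

## 2 Preliminaries and Background

**Notation.** Fix $\delta\in(0,1)$ and put $L=\log(T^5/\delta)$. The symbols $O,\lesssim,\asymp$ hide constants independent of $T$ and $\delta$. In $T^{O(\varepsilon)}$ the hidden constant is absolute. We assume that $T$ exceeds a suitable constant, since otherwise predicting $1/2$ suffices. Running time counts arithmetic operations.

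**Regions and bins.** The *regions* are the intervals $[q,2q)$ and $[1-2q,1-q)$, where $q\in[1/(2T),1/4]$ is a power of two. They cover $\{1/T,\dots,1-1/T\}$. On the closure of a region of length $q$ we have $q/2\le p(1-p)\le2q$.

The forecaster predicts by playing a *bin*, which has a fixed value $p$. A bin played $n$ times with total residual $\bar E=\sum(y_t-p)$ has *cost* $n\,\mathsf{KL}(p+\bar E/n,p)$. Several bins may share a value. By convexity, $\mathsf{KLCal}$ is at most the total cost of all bins.

**Lemma 1.** *Suppose a bin's value lies in the closure of a region of length $q$, and $|\bar E|\le O(L)+X$ with $X\ge0$. Then its cost is $O\big(L^2\min\{1,\frac1{qn}\}+\frac{X^2}{qn}\big)$.*

**Hints.** In each round we first draw a *hint* $z_t\in\{0,1/T,\dots,1\}$. A *test* is a sequence of functions $\phi_t$ from hints to $\{-1,0,1\}$, each determined by the history before round $t$.

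**Lemma 2.** *Given at most $T^3$ efficiently computable tests, hints can be drawn in polynomial time so that, with probability at least $1-\delta$, every test and every $t$ satisfy*

$$\Big|\sum_{s\le t}\phi_s(z_s)(y_s-z_s)\Big|\le3\sqrt{L\sum_{s\le t}\phi_s(z_s)^2z_s(1-z_s)}+2L .$$

**The weighted sign game.** In a word $x_1x_2\cdots$ over $[b]=\{1,\dots,b\}$, position $i$ is a *strict $+$ survivor* if every later letter exceeds $x_i$. It is a *strict $-$ survivor* if every later letter is smaller. *Weak* survivors allow equality.

A *weight rule* assigns $w_i>0$ as a function of $x_1,\dots,x_i$. Call $(\alpha,\beta)$ *admissible* if, for all $b$ and $s$, some rule guarantees

$$\sum_{i\text{ strict }+\text{ survivor}}w_i\;+\sum_{i\text{ strict }-\text{ survivor}}w_i^{-1}\le3b^\alpha s^\beta\tag{1}$$

on every word of length at most $s$.

We use two published results. Let $\gamma^*$ be the exponent of the minimax expected value of $\mathsf{Cal}_1$. For a law $P$ on words and a nonempty word $u$, let $P_\pm(u)$ be the probability that $u$ is a prefix whose last position is a strict $\pm$ survivor. Put $G(P)=\sum_u\sqrt{P_+(u)P_-(u)}$.

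- **Zou (2026, Theorem 1 and Lemma 6).** Every finitely supported law on words over $[b]$ with expected length $\mu$ satisfies $G(P)\le b^{2\gamma^*-1}\mu^{\gamma^*}$.
- **Noarov (2026).** $0.58008<\gamma^*\le200/329$.

**Proposition 1.** *The pair $(0.226,\,0.6)$ is admissible.*

Appendix A contains the proofs for this section.

## 3 Implications of the Weighted Sign Game

Fix an admissible pair with $0\le\alpha\le1$ and $1/2<\beta\le1$. We first allow ties.

**Lemma 3.** *For words of length at most $s$ with no two adjacent letters equal, some weight rule bounds the sum in (1), taken over weak survivors, by $6(1+\log_2s)^2b^\alpha s^\beta$.*

We next build a *splitter*, which turns a stream of small rounds into a bounded number of weighted groups called *children*. Fix $b\ge2$, and let $m$ be the least power of two with $m^{\beta-1/2}\ge b$. Each round arrives with a letter in $[b]$, is assigned to a child, and then reveals a *size* in $(0,1]$. The sizes sum to at most $m$.

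**Stages.** Each round enters stage $0$. A *run* at stage $i$ is a maximal stretch of equal letters among the rounds that reach stage $i$. A run is *full* once its rounds that stopped at stage $i$ have total size at least $2^i$. A round passes to stage $i+1$ if its run is already full, and stops otherwise. Every round stops by stage $\log_2m$.

**Children at stage $i\ge1$.** The rounds of one run that stop at stage $i$ form a child of *class* $i$. The child opens with the run and closes when the next run at that stage begins. Its weight comes from Lemma 3, applied to the letters of these runs with $s=m2^{1-i}$.

**Children at stage $0$.** Label a run $\mathsf L$ if the preceding letter is smaller, and $\mathsf R$ otherwise. For each letter and label, cut the rounds that stop here into consecutive children, closing each as soon as its size reaches $2$. A child's class consists of its label and the parity of its index in this sequence. Its weight is $m^{1/2}$ for $\mathsf L$ and $m^{-1/2}$ for $\mathsf R$.

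A child is *$+$ erased* if some round after all of its own has a smaller letter and, once that round is assigned, no child with the same class and letter as the given child is open. Define *$-$ erased* using a larger letter. For a class at stage $i$, put $g=\max\{1,m2^{-i-2}\}$.

**Lemma 4.**

(a) *Each class has at most $8g$ children, each of size at most $m/g$. At most one child with a given class and letter is open at a time.*

(b) *In each class, the weights of children not $+$ erased and the inverse weights of children not $-$ erased sum to at most $C(\log m)^2b^\alpha g^\beta$, for an absolute constant $C$.*

(c) *Assigning a round can close another child only if the current run at stage $0$ is already full and has a letter different from that child's. At most $m$ runs at stage $0$ become full.*

Both lemmas are proved in Appendix B.

## 4 Achieving KL-Calibration Below $T^{1/3}$

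**Theorem 1.** *Let $(\alpha,\beta)$ be admissible, with $0\le\alpha\le1$ and $1/2<\beta\le1$, and put*

$$\kappa=\max\Big\{\frac{\alpha+\beta}3,\ \frac{2\beta+1}8\Big\}.$$

*For every fixed $\varepsilon>0$ there is a polynomial-time forecaster that, given $T$ and $\delta$, achieves*

$$\mathsf{KLCal}=O\big(T^{\kappa+\varepsilon}\log^2(2/\delta)\big)$$

*with probability at least $1-\delta$ against every adaptive adversary.*

It suffices to obtain the exponent $\kappa+O(\varepsilon)$ for small $\varepsilon$. The hints $0$ and $1$ go to two special bins with values $1/T$ and $1-1/T$. Every other hint goes to a separate copy of the procedure below for its region. Fix a region, of length $q$.

### 4.1 The tree of batches

A *batch* is a set of rounds. It has a *cell*, which is a half-open interval of length $q/N$, a *capacity* $1/h$, and a *weight* $w$. The root has the whole region as its cell and $N=h=w=1$. For any batch define

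$$c=\min\{N,h\},\qquad v=\frac hc,\qquad D=\frac{T}{cN^2},\qquad R=\max\{w,1/w\}^2 .$$

Roughly, $c$ cells are in use at this resolution and each hosts $v$ batches. The number $R$ is the ratio between the two permissions.

A batch is *terminal of type 1* if $Rv\ge\sqrt D$. Failing that, it is *terminal of type 2* if $v\ge D^{1/4}$.

Any other batch cuts its cell into $b$ equal parts and runs a splitter. A round's letter is the part containing its hint. Its size is $mh\omega$, where the *usage* $\omega$ is defined in (3) below. A child of weight $w'$ is a batch with parameters $(bN,gh,ww')$. Closing a batch closes its descendants.

The *signature* of a batch is the sequence of classes on its path from the root. It determines $N$ and $h$. By Lemma 4(a), at most one batch with a given signature and cell is open at a time.

Nonterminal batches have $D>1$, so the depth is at most $J=1+\log_bT$. Since $\log m=O(\log b)$, we can fix a constant $b$ so large that the number of signatures, $8^J$ and $(C\log^2m)^J$ are all at most $T^\varepsilon$. The weight rules are then finite tables independent of $T$.

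### 4.2 One-sided rounding

A terminal batch has *sign* $+$ if $w\ge1$ and sign $-$ otherwise. Let $k\ge1$ be the least power of two that is at least $D^{1/4}$ for type 1, or at least $(D/R)^{1/3}$ for type 2.

Parameters change by bounded factors from parent to child, and the parent of a terminal batch fails both stopping conditions. Hence every terminal batch satisfies

$$D\gtrsim1,\qquad Rv\lesssim\sqrt D,\qquad v\lesssim D^{1/4}\le k\lesssim D^{1/3},\qquad cD^{1/3}\le T^{1/3},\qquad Nk\ge T^{1/4}.\tag{2}$$

Here $k\ge D^{1/4}$ holds for type 2 because $R<\sqrt D/v\le D^{1/4}$. The last two inequalities use $c\le N$.

The *kind* of a terminal batch consists of its signature, type, sign and $k$. There are $O(T^\varepsilon\log T)$ kinds. Batches with the same kind and cell share a *family* of $k$ bins, spaced $\Delta=q/(Nk)$ apart.

For sign $+$, bin $i\in\{0,\dots,k-1\}$ has value $a+i\Delta$, where $a$ is the cell's left endpoint. Each bin keeps a residual $E$, the sum of $y_t-p$ over its plays outside the warm-up described below. Put

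$$i(z)=\max\{0,\lfloor(z-a)/\Delta\rfloor-1\},\qquad\Theta=10LNk .$$

**Selection rule.** A type 2 batch selects bin $i(z)$. A type 1 batch selects the lowest bin $i\le i(z)$ with $E<\Theta$, or bin $i(z)$ if there is none. For sign $-$, reflect the cell and replace $E$ by $-E$.

**Warm-up.** Even a residual in $[-1,1]$ is expensive in a rarely played bin. We therefore warm up the bins of type 2, and those of type 1 with $N\ge T^{1/4}$. The warm-up has its own count $n'$ and residual $E'$. It ends as soon as $qn'\ge T^{1/4}$, or as soon as both $qn'\ge T^{1/12}$ and $|E'|\le1$. Cut the closed region into $\lceil T^{1/4}\rceil$ equal *zones*. Each zone warms one bin at a time.

**Algorithm 1** (one round, with hint $z$ in the region).

1. Tentatively route $z$ from the root to a terminal batch. Call a family *exposed* if, after this routing, no open batch has its signature and cell.
2. *Cancelling round.* Suppose an exposed family has its cell to the right of $z$ and contains a bin with $E>1$. Play the bin of that family whose current stay above $1$ began earliest. Failing that, apply the reflected rule to cells left of $z$ and residuals below $-1$. If a bin was played, discard the routing and end the round.
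3. Commit the routing and apply the selection rule.
4. *Warm-up round.* If the selected bin needs a warm-up and has not finished it, play the bin being warmed in its zone. If there is none, start warming the selected bin and play it.
5. *Direct round.* Otherwise play the selected bin.

Cancelling rounds belong to no batch. A warm-up round has usage $1/(2T)$. The $j$-th direct round of a bin has usage

$$\omega=\frac1{2T}+\frac{\mathbb I[h>N]}{T^{2\varepsilon}Nk\,j},\tag{3}$$

with the parameters of its terminal batch.

We draw hints by Lemma 2. Each possible bin has a main account and a warm-up account. For each account and starting time, one test indicates plays of that account from that time on. Each region has one further test, equal to $\operatorname{sign}(E')$ on warm-up rounds that begin with $qn'\ge T^{1/12}$, and zero otherwise.

Since $N\lesssim\sqrt T$ and $k\lesssim T^{1/3}$, there are fewer than $T^3$ tests, and the algorithm runs in polynomial time. From now on assume the event of Lemma 2. Any $s$ consecutive plays of one account then satisfy

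$$\Big|\sum(y_t-z_t)\Big|\le5\sqrt{Lqs}+2L.\tag{4}$$

### 4.3 Analysis

The lemmas below are proved in Appendix C.

**Step I: few permissions survive.** A direct round is *$+$ alive* if its bin has $E>1$ from the end of that round onward. It is *$-$ alive* if the same holds with $E<-1$. A batch is $\pm$ alive if it contains such a round.

**Lemma 5.** *Every splitter receives valid sizes, and every batch has total usage at most $1/h$. At most $T^{1/3+O(\varepsilon)}$ bins are played. Among batches of any one signature,*

$$\sum_{+\text{ alive}}w+\sum_{-\text{ alive}}w^{-1}\le2T^\varepsilon N^\alpha h^\beta .$$

**Step II: noise is controlled.** The next lemma is the purpose of loading.

**Lemma 6.** *For a type 1 batch of sign $+$, only $O(\log T)$ bins have their last direct round in that batch and finish with $E<-1$. The reflected statement holds for sign $-$.*

For a bin played $n\ge1$ times in total, define its *overhead*

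$$U=L^2\min\Big\{1,\frac1{qn}\Big\}+\frac{(|E'|-2L)_+^2}{qn}.$$

**Lemma 7.** *The overheads sum to $O(L^2T^{1/4+O(\varepsilon)})$.*

**Step III: permissions cover the remaining cost.** For a terminal batch put $Q=D^{1/4}v^{-1/2}$.

**Lemma 8.** *With the last two sums taken over terminal batches, the total cost in the region is*

$$O\Big(\sum_{\text{bins}}U+LT^{2\varepsilon}\Big[\sum_{+\text{ alive}}Qw+\sum_{-\text{ alive}}Qw^{-1}\Big]\Big).$$

*Proof of Theorem 1.* The signature determines $Q$. By (2), $c\le N$ and $\kappa\le\beta$,

$$QN^\alpha h^\beta=D^{1/4}v^{\beta-1/2}N^\alpha c^\beta\lesssim D^\kappa N^\alpha c^\beta=T^\kappa c^{\beta-\kappa}N^{\alpha-2\kappa}\le T^\kappa N^{\alpha+\beta-3\kappa}\le T^\kappa .$$

Since $\kappa>1/4$, Lemmas 5, 7 and 8 bound the cost of a region by $O(L^2T^{\kappa+O(\varepsilon)})$. There are $O(\log T)$ regions. Each special bin has $|\bar E|\le2L+1$ by Lemma 2, and so costs $O(L^2)$ by Lemma 1. ∎

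For a proper loss $\ell$, write $\ell(p)=\mathbb E_{y\sim p}[\ell(p,y)]$ for its univariate form.

**Corollary 1.** *One polynomial-time forecaster achieves all of the following, both in expectation and with probability at least $1-1/T$:*

- *$\mathsf{Cal}_2\le\mathsf{KLCal}=O(T^{0.276})$.*
- *$\mathsf{SReg}^\ell=O(AT^{0.276})$ for every proper loss whose univariate form is continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$, with $|\ell''(p)|\le A/(p(1-p))$. This includes the log, squared, spherical and Tsallis losses.*
- *$\mathsf{SReg}^\ell=O(T^{0.638})$ for every proper loss with values in $[-1,1]$.*

## 5 Conclusion and Future Directions

We lowered the exponent of KL-Calibration from $1/3$ to $0.276$ with an efficient, high-probability algorithm. We do not claim that this exponent is optimal. The inequality $\mathsf{Cal}_1^2\le T\,\mathsf{KLCal}$ and Noarov's lower bound show that the optimal exponent exceeds $0.16$.

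Better admissible pairs would improve Theorem 1 directly, though its formula cannot go below $1/4$. The weight tables have constant but very large size, and it would be useful to replace them by a simple rule.

## References

- E. Chen (2026). Narrowing the sequential calibration gap from both sides. arXiv:2612.20611.
- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, P. Okoroafor (2025). Breaking the $T^{2/3}$ barrier for sequential calibration. STOC.
- M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, Y. Teng (2025). Full swap regret and discretized calibration. arXiv:2502.09332.
- D. Foster (1999). A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*.
- D. Foster, S. Hart (2023). "Calibeating": beating forecasters at their own game. *Theoretical Economics*.
- R. Kleinberg, R. Paes Leme, J. Schneider, Y. Teng (2023). U-Calibration: forecasting for an unknown agent. COLT.
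- H. Luo, S. Senapati, V. Sharan (2025). Simultaneous swap regret minimization via KL-Calibration. arXiv:2502.16387.
- G. Noarov (2026). Optimal sequential calibration. arXiv:2612.31356.
- G. Noarov, R. Ramalingam, A. Roth, S. Xie (2023). High-dimensional prediction for sequential decision making. Preprint.
- M. Qiao, G. Valiant (2021). Stronger calibration lower bounds via sidestepping. STOC.
- V. Vovk, A. Takemura, G. Shafer (2005). Defensive forecasting. AISTATS.
- Z. Zhang (2026). Efficient sequential calibration with $O(T^{2/3-\epsilon})$ error bound. arXiv:2607.12928.
- Z. Zou (2026). The exponent of sequential calibration against adaptive and oblivious adversaries. arXiv:2612.26869.

## A Deferred proofs in Section 2

### A.1 Proof of Lemma 1

Bounding KL by $\chi^2$ shows that the cost is at most $2\bar E^2/(qn)$. For $\rho\ge p$, convexity in $\rho$ gives

$$\mathsf{KL}(\rho,p)\le\frac{\rho-p}{1-p}\log\frac1p\le(\rho-p)\Big(1+\log\frac1p\Big).$$

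With the reflected inequality, the cost is also at most $|\bar E|(1+\log 2T)$. If $|\bar E|\le2X$, use the first bound. Otherwise $|\bar E|=O(L)$, and we use the smaller of the two. ∎

### A.2 Proof of Lemma 2

For each test and each $\eta\in\{\pm2^{-i}:0\le i\le\log_2T\}$, form

$$\exp\Big(\sum_{s\le t}\big[\eta\phi_s(z_s)(y_s-z_s)-\eta^2\phi_s(z_s)^2z_s(1-z_s)\big]\Big).$$

Let $W_t$ be the sum of these terms, and let $F(z,y)$ be the value of $W_t$ when $(z_t,y_t)=(z,y)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $zF(z,1)+(1-z)F(z,0)\le W_{t-1}$. With $f(z)=F(z,1)-F(z,0)$, this gives

$$F(z,y)\le W_{t-1}+f(z)(y-z),\qquad|f(z)|\le3W_{t-1}.$$

If $f(0)\le0$, choose $z_t=0$. Otherwise, if $f(1)\ge0$, choose $z_t=1$. In both cases $W_t\le W_{t-1}$.

In the remaining case there are adjacent hints $z<z'$ with $f(z)>0\ge f(z')$. Mix them so that $\mathbb Ef(z_t)=0$. For either outcome $y$,

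$$\mathbb E[f(z_t)(y-z_t)]=\mathbb E[f(z_t)(z'-z_t)]\le3W_{t-1}/T.$$

Thus $W_t(1+3/T)^{-t}$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$ we have $W_t\le e^3W_0/\delta\le e^L$ for all $t$.

On this event, the absolute value in the lemma is at most $|\eta|V+L/|\eta|$, where $V\le T$ is the variance sum. Choose $|\eta|$ within a factor two below $\min\{1,\sqrt{L/V}\}$, taking $|\eta|=1$ if $V\le L$. ∎

### A.3 Proof of Proposition 1

Let $P$ be a law on words of length at most $s$. The two cited results give $G(P)\le b^{71/329}s^{200/329}$. A word has at most $b$ strict survivors of each sign, so Cauchy–Schwarz also gives $G(P)\le b$. The geometric mean of these bounds with weights $0.987$ and $0.013$ is $b^{0.226}s^{0.6}$.

Write the weight at prefix $u$ as $e^{\xi_u}$. The expectation of the left side of (1) is

$$\sum_u\big(P_+(u)e^{\xi_u}+P_-(u)e^{-\xi_u}\big).$$

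This is convex in $\xi$ and linear in $P$, which ranges over a compact simplex. Its infimum over $\xi$ is $2G(P)$. The minimax theorem therefore gives a single rule satisfying (1) on all words. ∎

## B Deferred proofs in Section 3

### B.1 Proof of Lemma 3

We treat the first position and the positions preceded by a larger letter. The others are handled by reversing the alphabet and inverting the weights.

Let $\tau(t)$ be the last position before $t$ with a smaller letter, or $0$ if there is none. The *band* of $t$ is $i=\lfloor\log_2(t-\tau(t))\rfloor$. A *group* consists of the treated positions with the same letter, $\tau$ and band.

Groups in one band do not interleave. Indeed, suppose $t<t'<t''$ with $t,t''$ in one group. Then $x_{t'}\ge x_t$. If $x_{t'}>x_t$, then $t'-\tau(t')\le t'-t<2^i$, so $t'$ lies in a lower band. If $x_{t'}=x_t$, then $t'$ has the same $\tau$ and band as $t$.

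The members of a group with ranks in $[2^l,2^{l+1})$ form a *block*. For fixed $(i,l)$ there are at most $\lfloor s/2^l\rfloor$ blocks. Apply (1) to the word formed by their letters. If a block receives weight $w$, give its members weight $2^{-l/2}w$. This can be done online.

Suppose a member is a weak $+$ survivor. A later block with the same letter would have the same $\tau$ and hence be the same block. So its block is a strict $+$ survivor, and the members contribute at most $2^{l/2}w$.

Suppose a member is a weak $-$ survivor. Any later treated position with the same letter would be immediately preceded by a larger letter, which is impossible. So the member is last in its block, and the block is a strict $-$ survivor. The contribution is $2^{l/2}/w$.

Each pair $(i,l)$ thus contributes at most $3\cdot2^{l/2}b^\alpha(s/2^l)^\beta\le3b^\alpha s^\beta$. Sum over the pairs and the two orientations. ∎

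### B.2 Proof of Lemma 4

(a) Distinct runs at stage $i\ge1$ begin in distinct full runs at stage $i-1$. So there are at most $m2^{1-i}\le8g$ of them. Their children have size at most $\min\{m,2^i+1\}\le m/g$. A class at stage $0$ has at most $m/2+b\le m=4g$ children, each of size below $3$. Uniqueness of open children holds by construction.

(b) At stage $i\ge1$, a newly opened child is the only open child of its class. Hence a child that is not $\pm$ erased is a weak $\pm$ survivor in the word of runs, and Lemma 3 applies.

At stage $0$ consider label $\mathsf R$; the other label is symmetric. The weights sum to at most $\sqrt m$. Fix a letter and list its children in order. A run contributes size less than $2$ at this stage, so each closed child meets two runs. Just before the second of them comes a round with a larger letter. At that round the preceding child is closed and the following child has not opened, so the preceding child is $-$ erased.

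Only the last two children for each letter can escape. The total is therefore at most $3b\sqrt m\le3m^\beta\le12g^\beta$.

(c) An assignment closes another child only when it starts a run, with a different letter, at a stage $i\ge1$. To get there it must pass a full run at stage $0$. Each full run has size at least $1$. ∎

## C Deferred proofs in Section 4

We will repeatedly use one observation. A cancelling round starts with $|E|>1$ and changes $E$ by at most $1$, so it never changes the sign of $E$. Consequently, only a direct round can begin a stay above $1$ or below $-1$.

### C.1 Proof of Lemma 5

A kind has at most $Nk$ bins. The second term of (3) therefore sums to at most $T^{-2\varepsilon}(1+\log T)$ over each kind. There are $O(T^\varepsilon\log T)$ kinds, so the root's total usage is at most $1$.

By (2), a terminal batch has $h=cv\lesssim T^{1/3}$ and $v\lesssim k$. Each of its rounds thus satisfies

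$$mh\omega\le m\Big(\frac h{2T}+\frac v{T^{2\varepsilon}k}\Big)\le1 .$$

Ancestors have no larger $h$, so all sizes are at most $1$. Induction down the tree with Lemma 4(a) shows that each batch has usage at most $1/h$. Hence each splitter's sizes sum to at most $m$. These bounds hold at every time, so the procedure is well defined.

A signature has at most $8^Jh$ batches, which occupy at most $T^\varepsilon c$ cells. A kind therefore has at most $T^\varepsilon ck\lesssim T^{1/3+\varepsilon}$ played bins.

Finally, suppose a child $B$ of a batch $B_0$ is $+$ erased by some round. At that round, $B_0$ is the only open batch with its signature and cell. So no open batch has the signature and cell of $B$, or those of any descendant of $B$. All families used within $B$ are then exposed and lie to the right of the hint.

The round was committed, so every bin in those families had $E\le1$. Thus $B$ is not $+$ alive. The same holds for the other sign. Multiplying the bounds of Lemma 4(b) along a signature proves the last claim. ∎

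### C.2 Proof of Lemma 6

Cut the direct rounds of the batch $B$ into *spells*, separated by cancelling rounds in its family.

We first count the spells. Between two spells $B$ is open, yet its family is exposed. So a tentative routing closes $B$. By Lemma 4(c), some ancestor then has a full run at stage $0$ whose letter does not lead to $B$. That run ends by the next round of $B$. Different gaps between spells therefore give different full runs, and there are at most $mJ+1=O(\log T)$ spells.

Fix a spell, and let $i^*$ be the highest bin played directly in it. When $i^*$ was selected, all lower bins had $E\ge\Theta$. Every direct round of a bin $i\ge1$ has $z_t-p\ge\Delta$. By (4), any $s$ consecutive such plays change its residual by at least

$$s\Delta-5\sqrt{Lqs}-2L\ge-\frac{25Lq}{4\Delta}-2L>-\Theta .$$

So bins $1,\dots,i^*-1$ have positive residual at the end of the spell.

A bin whose last direct round lies in this spell, and which finishes below $-1$, must be below $-1$ at the end of the spell. It can only be bin $0$ or bin $i^*$. ∎

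### C.3 Proof of Lemma 7

**Families without warm-up.** These have type 1 and $N<T^{1/4}$, so there are $T^{1/4+O(\varepsilon)}$ of them. Take sign $+$. Every played bin except the highest has had $E\ge\Theta$ at some time.

During the stay above $1$ that led there, cancelling rounds had $z_t\le p$ and direct rounds had $z_t-p\le q/N$. By (4),

$$10LNk\le1+qn/N+5\sqrt{Lqn}+2L,$$

which forces $qn\ge k$. Each such family therefore has total overhead at most $2L^2$.

**Families with warm-up.** By (2) and the selection rule, a selected bin is within $2qT^{-1/4}$ of the hint. A bin played in a warm-up round is thus within $3qT^{-1/4}$ of the hint. Since $qn'\le T^{1/4}+1$, inequality (4) gives

$$(|E'|-2L)_+\lesssim\sqrt{Lqn'}\tag{5}$$

at all times. At most $\lceil T^{1/4}\rceil$ warm-ups are unfinished, and each of those bins has overhead $O(L^2)$.

Let $K\le T^{1/3+O(\varepsilon)}$ be the number of played bins. For finished warm-ups, the first terms of the overheads sum to at most $L^2KT^{-1/12}$. The second term vanishes if the warm-up ended with $|E'|\le1$. Otherwise $qn'\ge T^{1/4}$, and by (5) that term is $O(\sqrt L\,T^{-1/8}|E'|)$.

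It remains to sum $|E'|$ over the bins that reach $qn'\ge T^{1/12}$. On reaching this threshold, each has $|E'|\lesssim LT^{1/24}$. Every later warm-up round starts with $|E'|>1$, so it changes $|E'|$ by exactly

$$\operatorname{sign}(E')(y_t-z_t)+\operatorname{sign}(E')(z_t-p).$$

There are $O(KT^{1/4}/q)$ such rounds. The signed test bounds the sum of the first terms, and the second terms sum to $O(K)$. Hence

$$\sum|E'|\lesssim KLT^{1/24}+\sqrt{LKT^{1/4}}+L+K\lesssim LT^{3/8+O(\varepsilon)} .$$

All contributions to the overhead are therefore $O(L^2T^{1/4+O(\varepsilon)})$. ∎

### C.4 Proof of Lemma 8

A bin's total residual is $E+E'$. If it finishes with $|E|\le1$, its cost is $O(U)$ by Lemma 1. By symmetry it remains to treat bins that finish with $E>1$.

**One bin.** Let $S$ be its set of plays since the last time that $E\le1$, and let $s\ge1$ of them be direct. These direct rounds are all $+$ alive. The cancelling rounds in $S$ have $z_t\le p$. Put $Z=5\sqrt{Lq|S|}+2L$, which bounds the noise on every subinterval of $S$.

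If the family has sign $-$, all rounds in $S$ have $z_t\le p$, so $E\le1+Z$. If it has sign $+$ and type 2, then $E\le1+Z+2\Delta s$.

If it has sign $+$ and type 1, consider the last round of $S$ that starts with $E<\Theta$. After that round the residual is at most

$$\min\{\Theta+1,\ 1+Z+qs/N\}\le1+Z+\sqrt{10Lkqs}.$$

Later direct rounds select this bin only as bin $i(z)$, so they have $z_t-p\le2\Delta$. Hence $E\le1+2Z+\sqrt{10Lkqs}+2\Delta s$.

In all cases Lemma 1 bounds the cost by a constant times

$$U+L\frac{|S|}n+\mathbb I[\text{sign }+]\frac s{(Nk)^2}+\mathbb I[\text{sign }+,\text{ type 1}]\,Lk\frac sn .\tag{6}$$

Moreover $s/n\le\sum1/j$, summed over the direct rounds in $S$, with $j$ as in (3).

In each family, at most one bin that finishes above $1$ has $|S|>s$. Indeed, step 2 always prefers the bin whose stay began earlier. For this exceptional bin use $|S|/n\le1$, and charge $L$ to a $+$ alive batch of the family.

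**One batch.** By Lemma 5, a terminal batch has at most $2T/h$ rounds. Its direct rounds satisfy

$$\sum\frac1{(Nk)^2}\le\frac{2D}{vk^2},\qquad\sum\frac1j\le\frac{T^{2\varepsilon}k}v .\tag{7}$$

For $h>N$, the second bound follows from (3) and the capacity $1/h$. For $h\le N$, we have $v=1$ and the sum is at most $k(1+\log T)$.

We now charge the terms of (6) other than $U$ to $+$ alive batches. We show that each receives $O(LT^{2\varepsilon}Qw)$.

*Type 1.* The stopping rule and (2) give $R\asymp\sqrt D/v=Q^2$ and $k\asymp D^{1/4}$. For sign $+$ we have $w=\sqrt R$. By (7), the charge divided by $LT^{2\varepsilon}$ is

$$O\Big(1+\frac{k^2}v+\frac D{vk^2}\Big)=O(Q^2)=O(Qw).$$

For sign $-$ we have $Qw=Q/\sqrt R\asymp1$. Here we instead charge each bin's term $L|S|/n\le L$ to the batch of its last direct round. By Lemma 6, a batch receives $O(L\log T)$.

*Type 2.* Here $k\asymp(D/R)^{1/3}$ and $k/v\gtrsim1$. By (7), the charge divided by $LT^{2\varepsilon}$ is $O(k/v)$ for sign $-$. For sign $+$ it is $O(k/v+D/(vk^2))=O(Rk/v)$. Both bounds equal $O(w\sqrt R\,k/v)$. Since $R\le D^{1/4}\le v$,

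$$\frac{\sqrt R\,k}v\lesssim\frac{D^{1/3}R^{1/6}}v\le\frac{D^{3/8}}v\le Q .$$

This covers all cases. ∎

### C.5 Proof of Corollary 1

Proposition 1 gives $\kappa=\max\{0.826/3,\,0.275\}<0.2754$. Apply Theorem 1 with $\varepsilon=0.0005$ and $\delta=1/T$. Every prediction lies in $[1/(2T),1-1/(2T)]$, so $\mathsf{KLCal}\le T\log 2T$ always. The failure event therefore adds only $O(\log T)$ to the expectation.

By Proposition 1 of Luo et al. (2025), the swap regret of a proper loss is $\sum_pn_p\mathsf{BREG}_{-\ell}(\rho_p,p)$, where $\mathsf{BREG}_{-\ell}$ is the Bregman divergence of its negated univariate form. Under the curvature assumption,

$$\mathsf{BREG}_{-\ell}(\rho,p)=\int_p^\rho|\ell''(x)|(\rho-x)\,dx\le A\int_p^\rho\frac{\rho-x}{x(1-x)}\,dx=A\,\mathsf{KL}(\rho,p).$$

Finally, proper losses with values in $[-1,1]$ satisfy $\mathsf{SReg}^\ell\le4\mathsf{Cal}_1\le4\sqrt{T\,\mathsf{Cal}_2}$ (Kleinberg et al., 2023, Theorem 12 and Lemma 13). Jensen's inequality gives the last bound in expectation. ∎
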